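# Stealth Attacks Without Gaussian Assumptions: The Sharp Limit of State-Independent Attacks at Low Noise and Low Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive attacks that are independent of the state of the grid are studied with no Gaussian assumption on the state or on the attack. Stealth means that, for every detector, the probability of detection exceeds the probability of false alarm by at most $\delta$. For a noiseless observable linear model with $n$ state variables, the least mutual information left to the operator, over all state densities and all such attacks, is

$$\tfrac n2\left[\log(\kappa_n/\delta)+O\big(\delta\log^2(1/\delta)\big)\right]$$

as $\delta\to0$, uniformly in $n$. The constant $\kappa_n$ is explicit and tends to $1/e$. The lower bound extends to noisy and AC measurements once $\delta$ is increased by a term that vanishes with the noise. For log-concave attacks and Gaussian noise, it holds without the error term. In the noiseless linear model, the exact constant is also found for each state density with finite variance and entropy. It equals $\kappa_n$ precisely for the affine images of the Green function of a ball.

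## I. Introduction

Data injection attacks corrupt the measurements from which an operator estimates the state of a power system [1], [2]. Sun, Esnaola, Perlaza and Poor [3], [4] proposed to judge an attack by the mutual information that it leaves between the state and the measurements. Their attacker adds a random vector that is independent of the state. The state and the attack are Gaussian, and a Kullback-Leibler (KL) divergence stands in for the probability of detection. Work on sparse attacks keeps these assumptions [5], and related converses for control systems assume a Gaussian plant [6].

Less is known outside the Gaussian model. Distribution-free attacks that read the data they alter are constructed in [7]. The closest converse comes from covert communication. For a fixed memoryless noise law, [8] bounds the entropy that an added signal can contribute under a KL constraint, in terms of the variance of the log-density. This does not give a guarantee valid for all state distributions, and neither does the entropy power inequality alone, because a small probability of detection does not control the change in entropy.

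This paper asks how much information survives a stealth attack when nothing is assumed about the state beyond the existence of a density. Let $S$ and $W$ be independent vectors in $\mathbb R^n$, where $S$ has a density, and let $\delta$ bound the total variation distance between $S+W$ and $S$. Theorem 1 shows that

$$I(S;S+W)\ \ge\ \frac n2\left[\log\frac{\kappa_n}{\delta}-\delta L^2\right],\qquad L\triangleq1+\Big(1+\frac2n\Big)\log\frac1\delta, \tag{1}$$

and that $\kappa_n$ is the best constant in every dimension. Theorem 2 removes the term $\delta L^2$ for log-concave $W$. For states with finite variance and entropy, Theorem 3 solves the attacker's problem for each distribution as $\delta\to0$, and Theorem 4 identifies the most vulnerable distributions. As a consequence, the attack of [4] is asymptotically optimal for Gaussian states at low noise, although Gaussian attacks are suboptimal for some other states.

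The proofs use several known ideas. Rearrangement was applied to entropies of sums by Wang and Madiman [9]. The comparison with a Green function follows Talenti's method for elliptic equations [10]. The kernel in Lemma 3 is a multivariate form of the equilibrium transform in Stein's method [11]. The new step uses this kernel to turn an arbitrary attack into a diffusion that is equally hard to detect.

Section II gives the model, and Section III proves the distribution-free limit. Section IV treats a given state distribution. Section V evaluates the bounds, and Section VI concludes.

## II. System Model

### A. Bayesian Framework with Arbitrary Distributions

The nominal and the compromised measurements are

$$Y^m=H(X^n)+Z^m,\qquad Y_A^m=Y^m+A^m,$$

where the state $X^n$, the noise $Z^m$ and the attack $A^m$ are independent. The state has a density, and the law of the attack is arbitrary.

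The system is assumed observable in the following sense: for some $\mathbf M\in\mathbb R^{n\times m}$, the vector $S\triangleq\mathbf MH(X^n)$ has a density. For a linear model $H(x)=\mathbf Hx$ of rank $n$, take a left inverse of $\mathbf H$, so that $S=X^n$. In the AC model, $H$ is analytic, and it suffices that its Jacobian has rank $n$ at one point. Indeed, some $n\times n$ minor is then nonzero almost everywhere, and $\mathbf M$ selects the corresponding measurements.

The noise enters only through

$$\eta\triangleq\mathrm{TV}(S+\mathbf MZ^m,S),$$

where TV is the total variation distance between the laws. Translation is continuous in $L^1$, so $\eta\to0$ as the noise tends to zero.

An attack is *$\delta$-stealthy* if every test satisfies $\mathsf P_{\mathsf D}\le\mathsf P_{\mathsf{FA}}+\delta$, where $\mathsf P_{\mathsf D}$ and $\mathsf P_{\mathsf{FA}}$ are its probabilities of detection and false alarm. Equivalently, $\mathrm{TV}(Y_A^m,Y^m)\le\delta$. By Pinsker's inequality, an attack with KL divergence $D$ is $\sqrt{D/2}$-stealthy.

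### B. Information-Theoretic Setting

Logarithms are natural. Differential entropy is denoted by $h$, binary entropy by $h_2$, and entropy power by $N(S)=e^{2h(S)/n}/(2\pi e)$. Define

$$\mathsf J_S(\delta)\triangleq\inf\{I(S;S+W):\ W\text{ independent of }S,\ \mathrm{TV}(S+W,S)\le\delta\}.$$

**Proposition 1.** *Every $\delta$-stealthy attack satisfies $I(X^n;Y_A^m)\ge\mathsf J_S(\delta+\eta)$. In the linear model, the infimum of $I(X^n;Y_A^m)$ over these attacks is at most $\mathsf J_S(\delta)$.*

*Proof.* Put $W=\mathbf M(Z^m+A^m)$, so that $\mathbf MY_A^m=S+W$. Data processing and the triangle inequality give $\mathrm{TV}(S+W,S)\le\delta+\eta$ and $I(X^n;Y_A^m)\ge I(S;S+W)$.

In the linear model, take $A^m=\mathbf HW$ for any admissible $W$. The same channel maps $S$ to $Y^m$ and $S+W$ to $Y_A^m$, so data processing gives the second claim. ∎

**Lemma 1.** *Let $S$ have a density, and let the summands below be independent.*

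*(a) If $(1-\alpha)P_{S_0}\le P_S$, then $I(S;S+W)\ge(1-\alpha)I(S_0;S_0+W)$.*

*(b) If $(1-\epsilon)P_{W_0}\le P_W$, then $I(S;S+W)\ge(1-\epsilon)I(S;S+W_0)-h_2(\epsilon)$.*

*(c) If $I(S;S+W)<\infty$, then $W$ has a density.*

*Proof.* Part (a) is concavity in the input law. For (b), write $P_W$ as a two-component mixture. Revealing the component adds at most $h_2(\epsilon)$ to the mutual information. In (c), the law of $s+W$ is absolutely continuous with respect to that of $S+W$ for some $s$, and $S+W$ has a density. ∎

We also use the standard bound

$$I(S;S+W)=h(S+W)-h(W)\ge h(S)-h(W). \tag{2}$$

It is applied only when $W$ is carried by a set of finite volume and $S$ has either a bounded density or finite variance and entropy. All terms are then defined.

## III. Distribution-Free Limit of Stealth Attacks

### A. Attack Construction for the Green State

Let $\mathcal B_r$ be the centered ball of radius $r$. Its volume is $|\mathcal B_r|=\omega_nr^n$ and its surface area is $|\partial\mathcal B_r|=n\omega_nr^{n-1}$. Radial functions are identified with their profiles.

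Let $G$ be a uniform point of $\mathcal B_1$ multiplied by $\sqrt U$, where $U$ is independent and uniform on $[0,1]$. Its density is

$$g(x)=\frac1{\omega_n}\int_{|x|^2}^1u^{-n/2}\,du,\qquad|x|\le1.$$

This is the normalized Green function of the ball with its pole at the center. For $n=1$ it is the triangular density.

Let $\upsilon_b$ be the uniform law on the sphere of radius $b$, with $\upsilon_0$ the point mass at the origin. The density $g_b$ of $bG$ satisfies

$$-|\partial\mathcal B_r|\,g_b'(r)=\frac{2n}{b^2}\quad(0<r<b),\qquad\Delta g_b=\frac{2n}{b^2}(\upsilon_b-\upsilon_0). \tag{3}$$

Define $\kappa_n\triangleq nN(G)$. The Gaussian maximum-entropy bound gives

$$\kappa_n\le1,\qquad\log|\mathcal B_b|\le\tfrac n2\log(2\pi eb^2/n). \tag{4}$$

Let $\gamma$ be Euler's constant and $\psi$ the digamma function. Integration yields $\kappa_1=1/(2\pi)$, $\kappa_2=e^{\gamma-2}$, and

$$\kappa_n=\frac n{2\pi e^2}\left(\frac{(n-2)\,\omega_n}2\,e^{\gamma+\psi(n/(n-2))}\right)^{2/n},\qquad n\ge3. \tag{5}$$

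By Stirling's formula, $\kappa_n\to1/e$.

**Proposition 2.** *Let $0<\delta<1$ and $W\sim\mathcal N(0,\frac\delta n\mathbf I_n)$. Then $\mathrm{TV}(G+W,G)\le\delta$ and*

$$I(G;G+W)\le\frac n2\left[\log\frac{\kappa_n}\delta+\Big(1+\frac2n\Big)\delta\log\Big(e+\frac e\delta\Big)\right].$$

*Proof.* Let $q$ be the density of $G+W$. Let $\nu_0$ be the average of $\mathcal N(0,s\mathbf I_n)$ over $s\in[0,\delta/n]$, and put $\nu_1=\nu_0*\upsilon_1$. Integrating the heat equation and using (3) gives

$$q+\delta\nu_0=g+\delta\nu_1.$$

This proves the total variation bound. Divide by $1+\delta$ and bound the entropy of the resulting mixture from both sides:

$$h(q)+\delta h(\nu_0)\le h(g)+\delta h(\nu_1)+(1+\delta)\,h_2\Big(\frac\delta{1+\delta}\Big).$$

The last term is at most $\delta\log(e+e/\delta)$. Concavity gives $h(\nu_0)\ge\frac n2\log(2\pi\delta/n)$. The second moment of $\nu_1$ is $1+\delta/2$, so $h(\nu_1)-h(\nu_0)\le\frac n2\log(e+e/\delta)$. Finally, $h(g)-h(W)=\frac n2\log(\kappa_n/\delta)$. ∎

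### B. Spread of a State That Hides an Attack

For an integrable $f\ge0$, let $f^*$ be its symmetric decreasing rearrangement [12, Ch. 3]. Define

$$F_f(r)\triangleq\max_{|K|=|\mathcal B_r|}\int_Kf=\int_{\mathcal B_r}f^*,\qquad E_f(s)\triangleq\int(f-s)_+.$$

These functions are related by

$$E_f(s)=\sup_{r\ge0}\{F_f(r)-s|\mathcal B_r|\},\qquad F_f(r)=\inf_{s>0}\{E_f(s)+s|\mathcal B_r|\}. \tag{6}$$

**Lemma 2.** *(a) Suppose that $\int f_1=\int f_2$, that $F_{f_1}\le F_{f_2}$, and that $f_2\log f_2$ is integrable. Then $-\int f_1\log f_1\ge-\int f_2\log f_2$, with equality only if $f_1^*=f_2^*$.*

*(b) Let $u$ be a radial probability density whose profile is locally absolutely continuous on $(0,\infty)$. If $-|\partial\mathcal B_r|u'(r)\le2n/b^2$ almost everywhere, then $\int_{\mathcal B_r}u\le F_{g_b}(r)$ for all $r$.*

*Proof.* (a) Use the identity

$$x\log x-x=\int_0^\infty\big[(x-s)_+-x\mathbb 1_{\{s<1\}}\big]\frac{ds}s,$$

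whose integrand has constant sign on each side of $s=1$. It shows that the difference of the entropies is $\int_0^\infty(E_{f_2}-E_{f_1})\,ds/s$. This is nonnegative by (6), and it vanishes only if $E_{f_1}=E_{f_2}$.

(b) By (3), $g_b-u$ is nonincreasing on $(0,b]$, and it is nonpositive beyond $b$. It can therefore change sign only from positive to negative. Its integral over $\mathbb R^n$ is zero, so its integral over each $\mathcal B_r$ is nonnegative. ∎

Let $S$ and $W$ be independent with densities $p$ and $\mu$. Let $S^*$ and $W^*$ be independent with densities $p^*$ and $\mu^*$. The Riesz rearrangement inequality [12, Thm. 3.7] gives

$$\mathbb P[S+W\in K]\le\mathbb P[|S^*+W^*|\le r]\qquad\text{whenever }|K|=|\mathcal B_r|. \tag{7}$$

For a truncation level $c\in(0,\infty]$, set $T=\min(|W^*|,c)$ and $V=\mathbb E[T^2]$, and suppose $V<\infty$. Let $\hat T$ have the law $t^2P_T(dt)/V$. Put $R=\hat TG$, with $\hat T$, $G$ and $S^*$ independent. The density of $R$ is

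$$\rho=\frac1V\,\mathbb E[T^2g_T]. \tag{8}$$

**Lemma 3.** *Suppose that $\mathrm{TV}(S+W,S)\le\delta$, and let $b^2=V/\delta$. Then, for all $r$,*

$$\mathbb P[|S^*+R|\le r]\le F_{g_b}(r), \tag{9}$$

$$F_p(r)\le F_{g_b}(r)+\delta c^2/V. \tag{10}$$

*Proof.* For a unit vector $\mathbf e$ and $a\ge0$, let

$$D_r(a)=\mathbb P[|S^*|\le r]-\mathbb P[|S^*+a\mathbf e|\le r].$$

A convolution of symmetric decreasing functions is symmetric decreasing. Hence $D_r$ is nonnegative and nondecreasing.

Choose a set $K$ attaining $F_p(r)$. By (7),

$$\mathbb E[D_r(T)]\le\mathbb E[D_r(|W^*|)]\le\mathbb P[S\in K]-\mathbb P[S+W\in K]\le\delta. \tag{11}$$

Let $u=p^**\rho$ be the density of $S^*+R$. By (3) and (8),

$$-\Delta u=\frac{2n}V\big(p^*-p^**\mathbb E[\upsilon_T]\big)$$

in the sense of distributions. The right side is radial and integrable. Hence $u$ is continuously differentiable away from the origin, and Gauss's law gives

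$$-|\partial\mathcal B_r|\,u'(r)=\frac{2n}V\,\mathbb E[D_r(T)]\le\frac{2n}{b^2}.$$

Lemma 2(b) now yields (9).

For (10), note that $F_p(r)=\mathbb P[|S^*+R|\le r]+\mathbb E[D_r(|R|)]$. Since $|R|\le\hat T$ and $T\le c$, (11) gives

$$\mathbb E[D_r(|R|)]\le\frac1V\,\mathbb E[T^2D_r(T)]\le\frac{\delta c^2}V.\qquad∎$$

### C. Lower Bound on the Mutual Information

**Theorem 1.** *Let $n\ge1$ and $0<\delta<1$, and let $L$ be as in (1). Then*

$$-\delta L^2\ \le\ \frac2n\inf_S\mathsf J_S(\delta)-\log\frac{\kappa_n}\delta\ \le\ \Big(1+\frac2n\Big)\delta\log\Big(e+\frac e\delta\Big),$$

*where the infimum is over all $S$ with a density on $\mathbb R^n$.*

*Proof.* The upper bound is Proposition 2, so it remains to prove (1). Put $\ell=\log(1/\delta)$ and $\alpha=L\delta$. If $\alpha\ge1$, then $\delta L^2\ge L\ge\ell$. If $\ell<1$, then $\delta L^2\ge(1+\ell)^2/e\ge\ell$. In both cases the right side of (1) is nonpositive by (4).

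Assume therefore that $\alpha<1$ and $\ell\ge1$. By Lemma 1(c), we may also assume that $W$ has a density. We use twice the inequality

$$h_2(x)\le x\ell+\log(1+e^{-\ell})\le x\ell+\delta,\qquad0\le x\le1. \tag{12}$$

*Step 1: the truncation level.* As $c$ increases from $0$ to $\infty$, the ratio $c^2/V$ increases continuously from $1$ to $\infty$. Choose $c$ with $c^2=LV$. Set $b^2=V/\delta$ and $C=\frac n2\log(2\pi eV/n)$. Then

$$h(g_b)=C+\tfrac n2\log(\kappa_n/\delta),\qquad\log|\mathcal B_b|\le C+\tfrac n2\ell. \tag{13}$$

By (10), $F_p\le F_{g_b}+\alpha$.

*Step 2: removing the peak of the state.* Let $p_0=\min(p,\tau)$, where $\tau$ is chosen so that $\int p_0=1-\alpha$. By (6),

$$E_{p_0}=(E_p-\alpha)_+\le E_{g_b},\qquad\text{and so}\qquad F_{p_0}\le\min(F_{g_b},1-\alpha).$$

The last function is $F_{\tilde g}$, where $\tilde g$ is the restriction of $g_b$ to the centered ball of mass $1-\alpha$. Apply Lemma 2(a), and then Jensen's inequality on the remaining shell, which has mass $\alpha$:

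$$-\int p_0\log p_0\ge-\int\tilde g\log\tilde g\ge h(g_b)-\alpha\log\frac{|\mathcal B_b|}\alpha.$$

Let $S_0$ have the bounded density $p_0/(1-\alpha)$. By (13), $h(S_0)\ge C+\frac n2\Theta$, where $\Theta$ is defined by

$$(1-\alpha)\Theta=\log\frac{\kappa_n}\delta-\alpha\ell-\frac2nh_2(\alpha). \tag{14}$$

Since $\kappa_n\le1$, it holds that $\Theta\le\ell$.

*Step 3: removing the tail of the attack.* Let $\epsilon=\mathbb P[|W^*|>c]<1$. Let $W_0$ be $W$ conditioned on a set attaining $F_\mu(c)=1-\epsilon$. Its rearrangement is $W^*$ conditioned on $\mathcal B_c$, which has second moment

$$\frac{V-\epsilon c^2}{1-\epsilon}=V\Big(1-\frac{\epsilon(L-1)}{1-\epsilon}\Big).$$

Rearrangement preserves entropy. The maximum-entropy bound and $\log(1-x)\le-x$ therefore give

$$h(W_0)\le C-\frac n2\cdot\frac{\epsilon(L-1)}{1-\epsilon}.$$

*Step 4: combining the bounds.* By Lemma 1(b) and (2),

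$$\frac2nI(S_0;S_0+W)\ge\Theta+\epsilon(L-1-\Theta)-\frac2nh_2(\epsilon)\ge\Theta-\frac{2\delta}n.$$

The last step uses $L-1-\Theta\ge2\ell/n$ and (12). Lemma 1(a), (14) and (12) then give

$$\frac2nI(S;S+W)\ge\log\frac{\kappa_n}\delta-\Big(1+\frac2n\Big)\alpha\ell-\frac{4\delta}n=\log\frac{\kappa_n}\delta-\delta\Big(L(L-1)+\frac4n\Big).$$

Since $\ell\ge1$ implies $L\ge4/n$, this proves (1). ∎

The stealth constraint is used only in (11), for sets on which the nominal density is largest. The statistic that enforces the bound is thus the nominal likelihood, which does not depend on the attack.

**Theorem 2.** *Let $S$ have a density on $\mathbb R^n$, and let $W$ be independent of $S$ with a log-concave density. Then*

$$\mathrm{TV}(S+W,S)\ \ge\ \kappa_n\,\frac{N(W)}{N(S+W)}\ =\ \kappa_n\,e^{-2I(S;S+W)/n},$$

*and $\kappa_n$ is the largest constant with this property.*

*Proof.* Let $\delta>0$ be any upper bound on the left side. By the Brunn-Minkowski inequality, $\mu^*$ is log-concave. Lemma 3 therefore applies with $c=\infty$ and $V=\mathbb E|W^*|^2<\infty$.

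By (3) and (8), $-|\partial\mathcal B_r|\rho'(r)=\frac{2n}V\mathbb P[|W^*|>r]$. Thus $\rho$ vanishes outside the support of $\mu^*$, and inside it

$$\frac{\rho(r)}{\mu^*(r)}=\frac{2n}V\int_0^\infty\!\!\int_0^\infty\Big(1+\frac x{r+y}\Big)^{n-1}\frac{\mu^*(r+x+y)}{\mu^*(r)}\,dx\,dy.$$

Both factors in the integrand are nonincreasing in $r$. Hence $|R|$ is stochastically smaller than $|W^*|$. By (7), the monotonicity of $D_r$, and (9),

$$F_{p*\mu}(r)\le\mathbb P[|S^*+W^*|\le r]\le\mathbb P[|S^*+R|\le r]\le F_{g_b}(r).$$

Lemma 2(a) gives $N(S+W)\ge\kappa_nV/(n\delta)$. Moreover, $N(W)=N(W^*)\le V/n$. This proves the inequality. Proposition 2 with $\delta\to0$ shows that the constant cannot be increased. ∎

**Corollary 1.** *In the model of Section II, linear or AC, let $\bar\delta=\delta+\eta\in(0,1)$. Every $\delta$-stealthy attack satisfies*

$$I(X^n;Y_A^m)\ge\frac n2\left[\log\frac{\kappa_n}{\bar\delta}-\bar\delta\Big(1+\big(1+\tfrac2n\big)\log\frac1{\bar\delta}\Big)^2\right].$$

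*If the noise is nondegenerate Gaussian and the attack is log-concave, the second term can be omitted.*

*Proof.* Apply Theorems 1 and 2 to the vector $W=\mathbf M(Z^m+A^m)$ of Proposition 1. In the second case $W$ has a log-concave density, since linear maps and independent sums preserve log-concavity. ∎

Stacking several snapshots into one vector shows that the corollary also covers states and attacks with memory, provided that the snapshots have a joint density.

## IV. Stealth Attacks on a Given State Distribution

In this section $S$ has a density $p$, a finite second moment and finite entropy.

### A. Optimal Attack Construction

Fix a continuous, compactly supported map $\chi$ with $\chi(a)=a$ for $|a|\le1$. The generator of a Lévy process has the form [13]

$$\mathcal L\phi(x)=v\cdot\nabla\phi(x)+\tfrac12\mathrm{tr}\big(\Sigma\nabla^2\phi(x)\big)+\int\big[\phi(x+a)-\phi(x)-\chi(a)\cdot\nabla\phi(x)\big]\nu(da).$$

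Here $v$ is a drift, $\Sigma$ is the covariance of the Gaussian part, and the jump measure satisfies $\int\min(|a|^2,1)\,\nu(da)<\infty$.

Let $\mathcal T$ be the set of smooth, compactly supported functions with values in $[0,1]$. Define the *detection rates*

$$\beta(S,\mathcal L)\triangleq\sup_{\phi\in\mathcal T}\mathbb E[-\mathcal L\phi(S)],\qquad\beta(S)\triangleq\inf_{\mathcal L:\,\det\Sigma=1}\beta(S,\mathcal L).$$

**Theorem 3.** *For every $S$ with a density, a finite second moment and finite entropy,*

$$\lim_{\delta\to0}\ \delta\,e^{2\mathsf J_S(\delta)/n}=N(S)\,\beta(S),$$

*where both sides may be infinite. If $\beta(S)$ is finite, the infimum defining it is attained.*

*Proof.* *Upper bound.* Take $\beta'>\beta(S)$ and a generator with $\det\Sigma=1$ and rate below $\beta'$. Deleting the jumps larger than a large number $M$ changes the rate by at most $\nu(|a|>M)$. We may thus assume that the jumps are bounded.

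Let $W_t$ be the corresponding Lévy process. The set $\mathcal T$ is translation invariant, so Dynkin's formula gives

$$\mathbb E\phi(S)-\mathbb E\phi(S+W_t)=\int_0^t\mathbb E[-\mathcal L\phi(S+W_s)]\,ds\le\beta't,\qquad\phi\in\mathcal T. \tag{15}$$

Hence $W_t$ is admissible for $t=\delta/\beta'$. Its Gaussian part gives $h(W_t)\ge\frac n2\log(2\pi et)$. Also $W_t\to0$ in mean square, so lower semicontinuity of the KL divergence from a Gaussian gives $\limsup_{t\to0}h(S+W_t)\le h(S)$. The upper limit in the theorem is therefore at most $N(S)\beta'$.

*Lower bound.* Let $\Lambda$ be the lower limit, and assume it is finite. Choose $\delta_j\to0$ and admissible $W_j$ such that $I_j=I(S;S+W_j)$ satisfies $\delta_je^{2I_j/n}\to\Lambda$. The characteristic functions obey

$$|\mathbb Ee^{i\xi\cdot S}|\,|1-\mathbb Ee^{i\xi\cdot W_j}|\le2\delta_j.$$

The first factor is at least $1/2$ on a ball around the origin. Averaging the real part of $1-\mathbb Ee^{i\xi\cdot W_j}$ over this ball gives $\mathbb E\min(|W_j|^2,1)=O(\delta_j)$. The imaginary part then gives $\mathbb E\chi(W_j)=O(\delta_j)$.

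By a diagonal argument, the following hold along a subsequence:

- $\mathbb E\chi(W_j)/\delta_j$ converges to a vector $v$.
- $P_{W_j}/\delta_j$ converges vaguely on $(\mathbb R^n\cup\{\infty\})\setminus\{0\}$ to a jump measure $\nu$ plus a mass $k\ge0$ at infinity.
- For a sequence of radii $\zeta\downarrow0$ whose spheres are $\nu$-null, $\Sigma_{j,\zeta}=\mathbb E[W_jW_j^{\mathsf T};|W_j|\le\zeta]/\delta_j$ converges to a matrix $\Sigma_\zeta$.

The matrices $\Sigma_\zeta$ decrease to a limit $\Sigma$. Let $\mathcal L$ have the parameters $(v,\Sigma,\nu)$.

For $\phi\in\mathcal T$, the function $a\mapsto\mathbb E\phi(S+a)$ has bounded derivatives and vanishes at infinity. Expand it to second order on $|a|\le\zeta$, and let $j\to\infty$ and then $\zeta\to0$. This gives

$$1\ge\lim_j\frac{\mathbb E\phi(S)-\mathbb E\phi(S+W_j)}{\delta_j}=\mathbb E[-\mathcal L\phi(S)]+k\,\mathbb E\phi(S).$$

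Thus $\beta(S,\mathcal L)\le1$.

Now fix $\zeta$. Then $\epsilon_j=\mathbb P[|W_j|>\zeta]=O(\delta_j)$, and so $\epsilon_jI_j\to0$. Condition $W_j$ on $\mathcal B_\zeta$, and apply Lemma 1(b), (2) and the maximum-entropy bound:

$$I_j+o(1)\ge h(S)-\tfrac12\log\det(2\pi e\,\delta_j\Sigma_{j,\zeta}).$$

Letting $j\to\infty$ and then $\zeta\to0$ gives $\Lambda(\det\Sigma)^{1/n}\ge N(S)>0$. The generator $\mathcal L/(\det\Sigma)^{1/n}$ therefore has a Gaussian part of determinant one and a rate of at most $\Lambda/N(S)$. Together with the upper bound, this proves both claims. ∎

Only the Gaussian part of the attack contributes entropy in this limit, but jumps can help to conceal it. As an example, let $n=1$, let $\varphi$ be the standard normal density, and take

$$p(x)=0.4e^{-|x|}+0.1\varphi(x-d)+0.1\varphi(x+d).$$

Without jumps, zero drift is optimal by symmetry and convexity. The rate is then the mass of the negative part of $p''/2$. Let $K=\{x\ne0:p''(x)<0\}$, and note that $p''\ne0$ almost everywhere.

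Now add jumps of size $d$. The derivative of the rate with respect to their intensity, at zero, is $\mathbb P[S\in K]-\mathbb P[S+d\in K]$. As $d\to\infty$, this tends to $0.2\int_{-1}^1\varphi-0.8(1-e^{-1})<0$. Gaussian $W_j$ give $\nu=0$ in the proof above, so Gaussian attacks are strictly suboptimal for large $d$.

### B. The Most Vulnerable State Distribution

**Theorem 4.** *Under the assumptions of Theorem 3, $N(S)\beta(S)\ge\kappa_n$. Equality holds if and only if $S$ is distributed as an invertible affine image of $G$.*

*Proof.* Assume that $\beta=\beta(S)$ is finite. It is positive by Theorems 1 and 3. Take an optimal generator. After a linear change of variables that preserves volume, its Gaussian part has covariance $\mathbf I_n$.

Let $\tilde p$ be a mollification of $p$. It is smooth and vanishes at infinity, and its rate under $\mathcal L$ is at most $\beta$. Let $\theta$ be a smooth nondecreasing function with values in $[0,1]$ that vanishes near zero. Then $\phi=\theta(\tilde p)$ belongs to $\mathcal T$.

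The function $f(a)=\int\phi(x+a)\tilde p(x)\,dx$ is maximal at $a=0$, because each superlevel set of $\tilde p$ is a most probable set of its volume. Thus $\nabla f(0)=0$, and the jump term in $\mathcal Lf(0)$ is nonpositive. It follows that

$$\beta\ge-\mathcal Lf(0)\ge-\tfrac12\Delta f(0)=\tfrac12\int\theta'(\tilde p)\,|\nabla\tilde p|^2.$$

For $0<s<t$, put $p_{s,t}=\min((p-s)_+,t-s)$. Let $\theta$ approach the linear ramp on $[s,t]$, and remove the mollification by lower semicontinuity of the Dirichlet integral. With the Pólya-Szegő inequality, this gives

$$\tfrac12\int|\nabla p_{s,t}^*|^2\le\tfrac12\int|\nabla p_{s,t}|^2\le\beta(t-s). \tag{16}$$

The profile of $p^*$ is therefore continuous on $(0,\infty)$, and locally absolutely continuous where it is positive. Take $t=p^*(r_1)$ and $s=p^*(r_2)$ in (16), and let $r_1,r_2\to r$. We obtain

$$\tfrac12|\partial\mathcal B_r|\,|(p^*)'(r)|\le\beta\qquad\text{for almost every }r. \tag{17}$$

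In particular, the profile is locally Lipschitz. Lemma 2 with $b^2=n/\beta$ yields $N(S)\ge N(bG)=\kappa_n/\beta$.

If equality holds, Lemma 2(a) gives $p^*=g_b$. By (3), both inequalities in (16) are then equalities whenever $t<\sup g_b$.

We now use the Brothers-Ziemer theorem [14], [15]. It states that a nonnegative $u\in H^1(\mathbb R^n)$ with $\int|\nabla u|^2=\int|\nabla u^*|^2$ is a translate of $u^*$, provided that $\nabla u^*\ne0$ almost everywhere on $\{0<u^*<\sup u^*\}$. It applies to every such $p_{s,t}$. Overlapping truncations share level sets, so their centers agree. Hence $p$ is a translate of $g_b$.

Conversely, (3) gives $\beta(G,\frac12\Delta)\le n$, so $G$ attains equality. The product $N(S)\beta(S)$ is affine invariant by Theorem 3. ∎

**Corollary 2.** *Consider the linear model with $X^n\sim\mathcal N(0,\Sigma_{XX})$ and $\Sigma_{XX}$ nonsingular. As $\delta\to0$ with $\eta/\delta\to0$, the least mutual information over all $\delta$-stealthy attacks is*

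$$\frac n2\log\frac{c_n}\delta+o(1),\qquad c_n=\frac{(n/2e)^{n/2}}{\Gamma(n/2)}. \tag{18}$$

*The attack $\mathcal N(0,\lambda^{-1}\mathbf H\Sigma_{XX}\mathbf H^{\mathsf T})$ of [4] with $\lambda=c_n/\delta$ attains (18).*

*Proof.* By affine invariance, take $\Sigma_{XX}=\mathbf I_n$. The left side of (17) has the maximum $c_n$ at $r=\sqrt n$, so $\beta(S)\ge c_n$. Since $\Delta p$ is negative exactly on $\{|x|<\sqrt n\}$, Gauss's law gives $\beta(S,\frac12\Delta)=c_n$. Apply Theorem 3, (15) and Proposition 1. ∎

## V. Numerical Evaluation

The table evaluates (5), (18) and Theorem 1 for the numbers of voltage angles in three IEEE test systems. The last column bounds $\inf_S\mathsf J_S(\delta)/n$ in nats at $\delta=10^{-3}$. All entries come from the closed-form expressions.

| System | $n$ | $\kappa_n$ | $c_n$ | Information per state variable |
|---|---|---|---|---|
| 14-Bus | 13 | 0.374 | 1.00 | 2.92 to 2.97 |
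| 30-Bus | 29 | 0.380 | 1.51 | 2.93 to 2.98 |
| 118-Bus | 117 | 0.375 | 3.05 | 2.93 to 2.97 |

The Gaussian constant grows as $c_n\sim\sqrt{n/4\pi}$, whereas $\kappa_n$ stays bounded. At low noise and small $\delta$, a Gaussian model therefore overstates the distribution-free guarantee by $\frac14\log n+O(1)$ nats per state variable.

## VI. Conclusions

At low noise and low detectability, an attacker who does not observe the state must leave the operator about $\frac12\log(\kappa_n/\delta)$ nats per state variable, whatever the state density. In the linear model, a Gaussian attack on the Green state attains this limit.

Independence from the state is essential, since an attacker who replaces the measurements with an independent copy is undetectable and leaves no information. The bounds are informative only when $\delta+\eta<\kappa_n$. Whether Theorem 2 holds without log-concavity, so that the term $\delta L^2$ can be removed from (1), remains open.
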